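\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\tO}{\widetilde O}
\newcommand{\la}{\lambda}
\newcommand{\s}{\sigma}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Universality classes of weighted SK models at critical temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the zero-field Ising Sherrington--Kirkpatrick model in which the Gaussian coupling of spins $i$ and $j$ has variance $w_iw_j$. For every choice of positive weights, the variance of the critical free energy is $\log(\|w\|_2/\|w\|_3)$ up to an absolute additive constant. When this ratio diverges, we find all limit laws of the rescaled critical overlaps. They are indexed by the non-increasing sequences $\theta\ge0$ with $\sum_i\theta_i^3\le1$, as in the Aldous--Limic classification for critical random graphs. The Airy law of the SK model is the case $\theta=0$. Power-law weights give a continuum of other laws, which we distinguish by two-sided tail bounds. We also expand the mean and variance of the free energy up to $o(1)$ and prove a central limit theorem. The limit theorems extend to all variance profiles, positive semi-definite or not, whose entries are within a fixed factor of those of a rank-one profile.
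\end{abstract}

\section{Introduction}

The Sherrington--Kirkpatrick (SK) model assigns to $\s\in\{-1,1\}^N$ the energy $N^{-1/2}\sum_{i,j}g_{ij}\s_i\s_j$, with independent standard Gaussian couplings. Its behavior at the critical inverse temperature $1/\sqrt2$ was determined recently. Improving the $O(\log^2N)$ bound of Chen and Lam \cite{ChenLam}, Du and Huang \cite{DH1} proved that the free energy has variance $\frac16\log N+O(1)$ and is asymptotically Gaussian. Y.~Chen \cite{YChen} gave a second proof of the variance asymptotics. Du and Huang \cite{DH2} then showed that the overlap, multiplied by $N^{1/3}$, converges to a law built from the Airy$_1$ point process. Extensions to non-Gaussian couplings appear in \cite{CLSX,Pei}.

Collins-Woodfin and Le \cite{CWL} carried the $O(\log^2N)$ bound over to multi-species SK (MSK) models with a positive semi-definite variance profile. Their overlap estimate involves the rank of the profile but not the number of species. This suggests keeping the rank equal to one, making every spin its own species, and asking which critical behaviors can occur. We show that the constant $\frac16$ and the Airy law can both fail, and we determine what replaces them.

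\begin{definition}[Weighted SK model]
Let $\Delta^2$ be a symmetric $N\times N$ matrix with positive entries. Let $g_{ij}$ be independent centered Gaussian variables with variances $\Delta^2_{ij}$, and set
\[
H_N(\s)=\frac1{\sqrt N}\sum_{i,j=1}^Ng_{ij}\s_i\s_j,\qquad F_N(\beta)=\log\sum_{\s\in\{-1,1\}^N}e^{\beta H_N(\s)}.
\]
The \emph{weights} are the entries of the positive eigenvector $w$ of $\Delta^2$, normalized so that its eigenvalue is $\|w\|_2^2$. We label the spins so that $w_1\ge\dots\ge w_N$. The model has \emph{rank one} if $\Delta^2_{ij}=w_iw_j$. It is \emph{$K$-comparable} if $K^{-1}w_iw_j\le\Delta^2_{ij}\le Kw_iw_j$ for all $i,j$.
\end{definition}

If $\Delta^2_{ij}\asymp u_iu_j$ for some positive vector $u$, the eigenvalue equation gives $w_i\asymp u_i$. Comparable models therefore include every MSK model with strictly positive variances, even after these are multiplied by arbitrary factors $u_iu_j$. The threshold used in \cite{DeyWu,CWL} becomes
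\[
\beta_c^2=\frac N{2\|w\|_2^2}.
\]

\begin{theorem}\label{thm:var}
There is an absolute constant $C$ such that every rank-one model satisfies
\[
\Big|\Var F_N(\beta_c)-\log\frac{\|w\|_2}{\|w\|_3}\Big|\le C.
\]
\end{theorem}

Thus the constant $\frac16$ of the SK model is $\frac12-\frac13$. To describe the limits, let $\s^1,\s^2,\dots$ be replicas sampled from the Gibbs measure at inverse temperature $\beta=\beta_N$, and put
\beq\label{eq:scaling}
c=\frac w{\|w\|_3},\qquad M_N=\|c\|_2^2,\qquad \la_N=M_N\Big(1-\frac{\beta_c^2}{\beta^2}\Big),\qquad T=M_N-\la_N.
\eeq
The rescaled overlaps are
\[
Q_{ab}=\frac1T\sum_ic_i\s^a_i\s^b_i.
\]
In the critical SK model, $Q_{ab}$ is $N^{1/3}$ times the usual overlap. Let $\Theta$ be the set of sequences $\theta_1\ge\theta_2\ge\dots\ge0$ with $\kappa:=1-\sum_i\theta_i^3\ge0$. For $\theta\in\Theta$ and $x>0$ define
\[
\Psi_\theta(x)=\kappa x^3+\sum_i\frac{(\theta_ix)^3}{1+\theta_ix},\qquad \la_*(\theta)=\lim_{x\to\infty}\frac{\Psi_\theta(x)}{x^2}\in[1,\infty].
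\]
Note that $\la_*(\theta)=\infty$ unless $\kappa=0$ and $\sum_i\theta_i^2<\infty$.

\begin{theorem}\label{thm:main}
For each $\theta\in\Theta$ and $\la<\la_*(\theta)$, there are a probability law $\mathbf P_{\theta,\la}$ and real numbers $\mathsf m(\theta,\la)$, $\mathsf v(\theta,\la)$ with the following property. Consider a sequence of models with $M_N\to\infty$, $\la_N\to\la$, and $c_i\to\theta_i$ for each $i$. Assume that either
\begin{itemize}
\item[(i)] the models have rank one, or
\item[(ii)] they are $K$-comparable for a fixed $K$, and at least one of $\la\le0$ and $\la_*(\theta)=\infty$ holds.
\end{itemize}
Then:
\begin{enumerate}
\item The disorder-averaged law of $\big((\s^a_i)_{a,i},(Q_{ab})_{a<b}\big)$ converges to $\mathbf P_{\theta,\la}$ in finite-dimensional distributions, with all joint moments.
\item With $B=2\beta^2(\Delta^2-ww^{\mathsf T})/N$, the quantity $\log\det(I-B)$ is bounded for large $N$, and
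\begin{align*}
\EE F_N-\log\EE e^{F_N}&=-\tfrac14\log M_N+\tfrac14\log\det(I-B)+\mathsf m(\theta,\la)+o(1),\\
\Var F_N&=\tfrac12\log M_N-\tfrac12\log\det(I-B)+\mathsf v(\theta,\la)+o(1).
\end{align*}
\item $(F_N-\EE F_N)/\sqrt{\Var F_N}$ converges in law to a standard Gaussian variable.
\end{enumerate}
Every such pair $(\theta,\la)$ arises from a sequence of rank-one models.
\end{theorem}

The set $\Theta$ is compact under coordinatewise convergence. Hence the laws $\mathbf P_{\theta,0}$ are exactly the subsequential limits at $\beta_c$ of $K$-comparable models with $M_N\to\infty$. The SK model has $\theta=0$, so the overlap distribution under $\mathbf P_{0,0}$ is the one found in \cite{DH2}. The next theorem separates the other cases from it.

\begin{theorem}\label{thm:laws}
Let $\theta\in\Theta$ and $\la<\la_*(\theta)$.
\begin{enumerate}
\item There is $C=C(\theta,\la)$ such that, for all $x\ge1$,
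\[
e^{-C\Psi_\theta(x)}\le\mathbf P_{\theta,\la}(Q_{12}\ge x)\le Ce^{-\Psi_\theta(x)/C}.
\]
\item For every $k\ge4$,
\[
\lim_{\la\to-\infty}|\la|^k\,\mathbf E_{\theta,\la}[Q_{12}Q_{23}\cdots Q_{k1}]=\sum_i\theta_i^k.
\]
In particular, the family $(\mathbf P_{\theta,\la})_\la$ determines $\theta$ through the overlaps alone.
\item If $\sum_i\theta_i^2=\infty$, the limiting overlap is a function of the spins of largest weight:
\[
Q_{12}=\lim_{k\to\infty}\frac{\sum_{i\le k}\theta_i\s^1_i\s^2_i}{\sum_{i\le k}\theta_i^2}\qquad\text{in }L^2(\mathbf P_{\theta,\la}).
\]
\end{enumerate}
\end{theorem}

For example, take the rank-one model with $w_i=(N/i)^{1/\gamma}$. Up to a term that converges as $N\to\infty$,
\[
\Var F_N(\beta_c)=\begin{cases}\frac16\log N,&\gamma>3,\\[2pt] \frac16\log N-\frac13\log\log N,&\gamma=3,\\[2pt] (\frac12-\frac1\gamma)\log N,&2<\gamma<3,\\[2pt] \frac12\log\log N,&\gamma=2.\end{cases}
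\]
For $\gamma\ge3$ we have $\theta=0$, and the overlap has tail $\exp(-\Theta(x^3))$. For $2<\gamma<3$ we have $\theta_i\propto i^{-1/\gamma}$ and $\Psi_\theta(x)\asymp x^\gamma$. These critical laws therefore differ from one another and from the Airy law, even after rescaling. Their critical window has width $N^{-(\gamma-2)/\gamma}$.

Exponents that vary with the degree distribution have been predicted and simulated for spin glasses on sparse scale-free networks \cite{KRKK,ZAMK}, where the degree exponent plays the role of $\gamma+1$. For critical random graphs, the parameters $(\kappa,\la,\theta)$ are those of Aldous and Limic \cite{AL}, and the power-law case is treated in \cite{BHL}. That classification suggested ours, although the proofs do not use it.

\subsection{Proof set-up}

The proofs in \cite{DH1,DH2} compare the cube with the sphere and rely on rotational invariance, which weights destroy. We instead compare weighted models with each other.

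Let $c\in[0,\infty)^N$, not necessarily normalized, and let $T>0$. Write $\tau^{ab}_i=\s^a_i\s^b_i$, and let $H$ be the centered Gaussian process with covariance $(c\cdot\tau^{ab})^2/(2T)$. For a rank-one model and $(c,T)$ as in \eqref{eq:scaling}, this is $\beta H_N$. Set
\[
\la=\|c\|_2^2-T,\qquad F=\log\Big(2^{-N}\sum_\s e^{H(\s)-\Var H(\s)/2}\Big),
\]
so that $\EE e^F=1$.

Take two copies of $H$ with correlation $t=T/(T+r)$, where $r\ge0$. Each replica is sampled from the Gibbs measure of one of the copies. For a pair $e=\{a,b\}$ of replicas, let $T_e=T$ if they belong to the same copy and $T_e=T+r$ otherwise. We work with the smoothed overlaps
\beq\label{eq:X}
X_e=\frac{c\cdot\tau^e}{T_e}+\frac{\xi_e}{\sqrt{T_e}},
\eeq
where the $\xi_e$ are independent standard Gaussian variables. These are the Hubbard--Stratonovich variables of the replica method. The bracket $\ip\cdot$ averages over the replicas and the $\xi_e$, and $\nu=\EE\ip\cdot$. We write $X_{12}$ for a pair in one copy and $X_\times$ for a pair in different copies. A \emph{test function} is a measurable function of finitely many $X_e$ and $\s^a_i$ that is bounded by a polynomial.

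If $g,g^t$ are standard Gaussian vectors with correlation $t$, then
\beq\label{eq:cov}
\Cov(\phi(g),\psi(g))=\int_0^1\EE\,\nabla\phi(g)\cdot\nabla\psi(g^t)\,dt.
\eeq
After the substitution $t=T/(T+r)$, this gives Chatterjee's variance formula \cite{Chatterjee} in the form
\beq\label{eq:var}
\Var F=\frac12\int_0^\infty\Big(\nu(X_\times^2)-\frac1{T+r}\Big)dr=\frac12\log T+\frac12\int_0^\infty\Big(\nu(X_\times^2)-\frac1{1+r}\Big)dr.
\eeq
Suppose that replicas $a,b$ are independent given the disorder, with independent copies $a',b'$. Expanding the power and using Cauchy--Schwarz shows that, for even $k$ and $|q_i|\le\bar q_i$,
\beq\label{eq:CS}
\ip{(q\cdot\tau^{ab})^k}^2\le\ip{(\bar q\cdot\tau^{aa'})^k}\ip{(\bar q\cdot\tau^{bb'})^k}.
\eeq

\paragraph{Differentiation.} Let $C_e=(c\cdot\tau^e)^2/(2T_e)$ be the covariance of the two energies in $e$. The density of $X_e$ given the spins is $e^{\ell_e-C_e}$, where
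\beq\label{eq:ell}
\ell_e=\tfrac12\log(T_e/2\pi)-\tfrac12T_eX_e^2+X_e\,c\cdot\tau^e.
\eeq
Let the parameters depend on $u$, and let a dot denote $\partial_u$ at fixed spins and fixed $X$. For a function $f$ of a finite set $\mathcal I$ of replicas, let $Z[f]$ be $\ip f$ multiplied by one factor $e^F$ for each replica. Then
\beq\label{eq:ito}
\frac d{du}\EE\Phi(Z[f_1],\dots,Z[f_n])=\EE\sum_j\partial_j\Phi\;Z\Big[f_j\sum_{e\subset\mathcal I_j}\dot\ell_e\Big]+\frac12\EE\sum_{j,k}\partial_j\partial_k\Phi\;Z\Big[f_jf_k'\sum_{a\in\mathcal I_j,\,b\in\mathcal I_k'}\dot\ell_{ab}\Big],
\eeq
where $f_k'$ is $f_k$ evaluated on a new set $\mathcal I_k'$ of replicas. Indeed, Gaussian interpolation of $H$ gives this formula with $\dot C$ in place of $\dot\ell$. Differentiating the densities of the $X_e$ adds $\dot\ell_e-\dot C_e$ in the first sum. In the second sum, $\dot C_{ab}$ is the average of $\dot\ell_{ab}$ over $\xi_{ab}$. In all our applications the integrands grow at most exponentially in $H$.

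In particular, for a test function $f$,
\beq\label{eq:diff}
\frac d{du}\nu(f)=\sum_e\alpha_e\,\nu(f\dot\ell_e),\qquad\frac d{du}\EE F=-\frac12\nu(\dot\ell_{12}).
\eeq
The sum is finite, and the $\alpha_e$ do not depend on the parameters. We have $\alpha_e=1$ for $e\subset\mathcal I$, and every other $e$ contains a new replica. If $\mathcal I$ has $n_j$ replicas in copy $j$, the coefficients within that copy add up to $\binom{n_j}2-n_j^2+\binom{n_j+1}2=0$. Those between the copies add up to $n_1n_2-2n_1n_2+n_1n_2=0$. So a deterministic term of $\dot\ell_e$ that depends on $e$ only through $T_e$ does not contribute to $\frac d{du}\nu(f)$.

\paragraph{Two identities.} Put $\eta^e_i=\tau^e_i-c_iX_e$. Integration by parts in $\xi_e$ gives
\beq\label{eq:SD}
(T_e-\|c\|_2^2)\,\nu(fX_e)=\nu\Big(\frac{\partial f}{\partial X_e}\Big)+\sum_ic_i\,\nu(f\eta^e_i).
\eeq

Next we use the cavity method \cite{Talagrand}. Let $\nu_{i,s}$ be the measure in which $c_i$ is replaced by $sc_i$, with $T$ fixed, so that $\partial_s\ell_e=c_iX_e\tau^e_i$. Suppose that $f$ does not involve the spins $\s^a_i$ explicitly. Under $\nu_{i,0}$ these spins are i.i.d.\ uniform and independent of all other variables. Hence, by \eqref{eq:diff}, the function $s\mapsto\nu_{i,s}(f\tau_i^e)$ has value $0$ and derivative $c_i\nu_{i,0}(fX_e)$ at $s=0$. Apply Taylor's formula with second-order remainder to this function, and with first-order remainder to $\nu_{i,s}(fX_e)$. This gives
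\beq\label{eq:cavity}
\nu(f\eta^e_i)=c_i^2\int_0^1\nu_{i,s}(f\,\Pi_s)\,ds.
\eeq
Here $\Pi_s$ is a quadratic form in finitely many $X_{e'}$. Its coefficients are bounded functions of $s$ and $(\s^a_i)_a$, and these functions are the same for every $i$.

At fixed $\la$, the weight $c_i$ enters $\dot\ell_e$ through $\dot c_iX_e\eta_i^e$, apart from a constant. By \eqref{eq:cavity}, small weights then matter to leading order only through $\sum_ic_i^3$. This yields the classification once the $X_e$ have bounded moments, and proving such bounds is the main difficulty. For this we use coupled replicas, as in \cite{GT,ChenLam,CWL}. We also use the combination of Gaussian convexity with information percolation that Y.~Chen \cite{YChen} introduced to bound the SK variance. We add a self-improving inequality that turns these free energy estimates into sharp overlap tails.

\subsection{Beyond comparable profiles}

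The lower bound on $\Delta^2_{ij}$ is used in the proof of Lemma \ref{lem:reduce}, to obtain a spectral gap and to control an exploration process. Profiles with vanishing entries, such as the bipartite one, are therefore not covered, and neither are sparse graphs. We do not treat $\la\ge\la_*(\theta)$. For a single value of $\la$, we distinguish two overlap laws only when the functions $\Psi_\theta$ have different orders of growth. We do not know whether $\mathbf P_{\theta,0}$ always determines $\theta$.

\section{Proof}

For a pair $(c,T)$ define
\[
\Psi_c(x)=\sum_i\frac{(c_i|x|)^3}{1+c_i|x|},\qquad W(x)=x^2+\Psi_c(x).
\]
On $(0,\infty)$, the ratio $W(x)/x^2$ is non-decreasing, $W(x)/x^3$ is non-increasing, and
\beq\label{eq:gapid}
\frac{\Psi_c(x)}{x^2}-\la=T-\sum_i\frac{c_i^2}{1+c_ix}.
\eeq
For $L\ge1$, let $\cC_L$ be the class of pairs $(c,T)$, in any dimension, with
\[
\|c\|_3^3\le L\qquad\text{and}\qquad\Psi_c(L)/L^2-\la\ge1/L.
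\]
Constants $C$ depend only on $L$, and on the test function when one is present, unless stated otherwise. On $\cC_L$ we have $T\ge1/L$, $\la\le L^2$, and $W(x)\le\min(x^2+L|x|^3,\,CTx^2)$.

A \emph{reduction} of $(c,T)$ is a pair $(c',T)$ with $0\le c_i'\le c_i$ for all $i$. We write $\la'=\|c'\|_2^2-T$, but \emph{$W$ always refers to the original $c$}. By \eqref{eq:gapid}, reductions remain in $\cC_L$. For $x\ge L$, the left side of \eqref{eq:gapid} is at least $\max(1/L,\,\Psi_c(x)/x^2-L^2)$. Therefore every reduction satisfies
\beq\label{eq:gap}
T-\sum_i\frac{c_i'^2}{1+c_i'x}\ge\frac{W(x)}{Cx^2},\qquad x\ge L.
\eeq

The theorems follow from three lemmas.

\begin{lemma}\label{lem:main}
Let $(c,T)\in\cC_L$. Every reduction satisfies $\nu(e^{W(X_{12})/C})\le C$. Moreover, for $(c,T)$ itself,
\beq\label{eq:decor}
\Big|\nu(X_\times^2)-\frac1{r-\la}\Big|\le Cr^{-3/2},\qquad r\ge2L^2.
\eeq
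\end{lemma}

By \eqref{eq:CS}, each moment of each $X_e$ is then bounded, uniformly on $\cC_L$ and in $r$.

\begin{lemma}\label{lem:compare}
Let $(c,T),(\tilde c,\tilde T)\in\cC_L$ with $\|c\|_3=\|\tilde c\|_3=1$, the shorter vector being padded with zeros. Set
\[
d_k=|\la-\tilde\la|+\sum_i|c_i^4-\tilde c_i^4|+\sum_{i\le k}|c_i-\tilde c_i|.
\]
If a test function $f$ involves no spins $\s_i^a$ with $i>k$, then $|\nu(f)-\tilde\nu(f)|\le Cd_k$ for every $r\ge0$. The values of $\EE F+\frac14\log T$ for the two pairs differ by at most $Cd_0$.
\end{lemma}

\begin{lemma}\label{lem:reduce}
Consider a sequence as in case (ii) of Theorem \ref{thm:main}. Let $\nu,F$ refer to these models, with $X_e$ defined by \eqref{eq:X}. Let $\nu^0,F^0$ refer to the rank-one models with the same $(c,T)$. Then $\nu(f)-\nu^0(f)\to0$ for every test function, $\log\det(I-B)=O(1)$, and
\[
\EE F-\EE F^0=\tfrac14\log\det(I-B)+o(1),\qquad\Var F-\Var F^0=-\tfrac12\log\det(I-B)+o(1).
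\]
\end{lemma}

We also use W.-K.~Chen's theorem \cite[Theorem 1]{WKChen}. If $G$ is a convex function of a standard Gaussian vector and has all exponential moments, then $s\mapsto s^{-1}\log\EE e^{sG}$, with value $\EE G$ at $0$, is convex on $\mathbb R$. Its derivative at $0$ is $\frac12\Var G$, so
\beq\label{eq:convex}
\tfrac12\Var G\le s^{-2}\log\EE e^{s(G-\EE G)}\le\log\EE e^G-\EE G,\qquad0<s\le1.
\eeq
Write $\EE^*=\EE[e^F\,\cdot\,]$. For $G=F$, the convex function has value $0$ and derivative $\EE^*F$ at $s=1$. Evaluating its tangent line at $0$ and $-1$ gives
\beq\label{eq:convex2}
-\EE F\le\EE^*F,\qquad\log\EE e^{-F}\le2\,\EE^*F.
\eeq
We deduce the theorems first and prove the lemmas afterwards.

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Here $\|c\|_3=1$, $\la=0$ and $T=M_N$. Since $c_i\le1$, we have $\Psi_c(2)/4\ge2/3$, so $(c,T)\in\cC_2$. By Lemma \ref{lem:main}, the last integral in \eqref{eq:var} is bounded by an absolute constant.
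\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
To realize $(\theta,\la)$, take the nonzero numbers among $(1-\frac1n)\theta_i$, $i\le n$, and add many equal weights so that $\|c\|_3=1$. If their number grows fast enough with $n$, then $M_N\to\infty$ and $c_i\to\theta_i$. Choose $\beta$ so that $\la_N=\la$.

Now consider any sequence in case (i). Since $c_i\le i^{-1/3}$, dominated convergence gives $\sum_i|c_i^4-\theta_i^4|\to0$ and, for $x>0$,
\[
\Psi_c(x)=x^3-\sum_i\frac{(c_ix)^4}{1+c_ix}\longrightarrow\Psi_\theta(x).
\]
Because $\la<\la_*(\theta)$, the sequence eventually lies in some $\cC_L$. By Lemma \ref{lem:compare}, the numbers $\nu(f)$ and $\EE F+\frac14\log T$ form Cauchy sequences. Interlacing two sequences shows that the limits depend only on $(\theta,\la)$. Lemma \ref{lem:main} gives tightness, and $X_{ab}-Q_{ab}\to0$ in every $L^p$. This proves part 1 and the expansion of the mean.

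The last integrand in \eqref{eq:var} converges for each $r$. By \eqref{eq:decor} it is $O((1+r)^{-3/2})$, uniformly in $N$. Dominated convergence gives the expansion of the variance. In case (ii), parts 1 and 2 now follow from Lemma \ref{lem:reduce}.

By part 2, $-2\EE F=\Var F+O(1)$ and $\Var F\to\infty$. Apply \eqref{eq:convex} with $G=F$ and $s=z/\sqrt{\Var F}$. The moment generating function of the standardized free energy tends to $e^{z^2/2}$ for every $z>0$. The standardized variables are tight, and by uniform integrability every subsequential limit has this transform on $(0,\infty)$. It is therefore standard Gaussian.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:laws}]
We work along a rank-one sequence with $\la_N=\la$ and then let $N\to\infty$.

\emph{Part 1.} Constants may depend on $\la$ here. Since $\Psi_c(1)\ge\frac12$, we have $\Psi_c\le W\le3\Psi_c$ on $[1,\infty)$. So the upper bound follows from Lemma \ref{lem:main}.

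For the lower bound, let $x\ge0$, $f=\mathbf 1\{X_{12}>x\}$ and $P=P(x)=\nu(f)$. Define $z=z(x)\ge1$ by $W(z)=W(1)+\log(1/P)$. Lemma \ref{lem:main} and the inequality $W(C_1z)\ge C_1^2W(z)$ show that, for a large constant $C_1$, every reduction $\nu'$ satisfies $\nu'(|X_e|^k\mathbf 1\{|X_e|>C_1z\})\le CP$ for $k=1,2$. Thus
\beq\label{eq:rare}
\nu'(f)\le2P\quad\Longrightarrow\quad\nu'(f|X_e|^k)\le CPz^k,\qquad k=1,2.
\eeq
By \eqref{eq:diff}, $|\partial_s\nu_{i,s}(f)|\le Cc_izP$ as long as $\nu_{i,s}(f)\le2P$. If $c_iz$ is below a small constant, the latter inequality therefore holds for all $s\in[0,1]$, and \eqref{eq:cavity} gives $c_i|\nu(f\eta_i^{12})|\le CPc_i^3z^2$. For the other $i$, \eqref{eq:rare} directly gives $c_i|\nu(f\eta_i^{12})|\le CPc_i^2z$.

Use \eqref{eq:SD}, in which $\nu(\partial f/\partial X_{12})$ is the density $-P'(x)$. We obtain $-P'\le CP\,W(z)/z$. Since $W'(z)\ge2W(z)/z$, it follows that $z'(x)\le C$. Also $P(0)=\frac12$, so $z(x)\le C(1+x)$. Hence $\log(1/P(x))\le CW(x)$ for $x\ge1$.

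\emph{Part 2.} Let $\la\le-1$ and $\eps=|\la|^{-1/2}$. Replacing $(c,T)$ by $(\eps c,\eps^2T)$ replaces $X_e$ by $X_e/\eps$ and $\la$ by $-1$. We therefore consider all pairs with $\|c\|_3\le\eps$ and $\la\le-1$. They lie in $\cC_1$, and their class is closed under reduction. For a monomial $h$ in the $X_e$ and $d\ge2$, continuing the Taylor expansions behind \eqref{eq:cavity} gives
\beq\label{eq:higher}
|\la|\,\nu(hX_e)=\nu\Big(\frac{\partial h}{\partial X_e}\Big)+\sum_{j=3}^d\sum_ic_i^j\,\nu_{i,0}(h\,\Pi^{(j)})+O(\eps^{d+1}).
\eeq
Here $\Pi^{(j)}$ is a homogeneous polynomial of degree $j-1$ in the $X_{e'}$, and $\sum_ic_i^j\le\eps^j$.

We claim that a monomial with at least $d$ odd exponents has expectation $O(\eps^d)$. Use induction on $d$, and then on the degree. Write the monomial as $hX_e$, where $X_e$ has odd exponent. Then $\partial h/\partial X_e$ vanishes or has lower degree and equally many odd exponents. Each monomial of $h\Pi^{(j)}$ has at least $d-j$ odd exponents. So \eqref{eq:higher} proves the claim.

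Now take $\la=-1$, $d=k$, $e=\{1,2\}$ and $h=X_{23}\cdots X_{k1}$. By the claim, a monomial of $\Pi^{(j)}$ contributes $O(\eps^{k+1})$ unless its factors are distinct edges of the path $h$. The monomials that come from expanding $\nu(hX_e)$ contain $X_e$, so they are not of this kind. Those that come from $\nu(h\tau_i^e)$ survive the average over $(\s^a_i)_a$ only if their edges, together with $e$, meet each replica an even number of times. Only the whole path qualifies. It occurs for $j=k$, in $(k-1)!$ orders, each with coefficient $1/(k-1)!$.

Applying \eqref{eq:higher} to one edge at a time gives $\nu_{i,0}(h^2)=1+O(\eps^2)$. Thus $\nu(hX_e)=\sum_ic_i^k+O(\eps^{k+1})$. In the original normalization this reads
\[
|\la|^k\,\nu(X_{12}X_{23}\cdots X_{k1})=\sum_ic_i^k+O(|\la|^{-1/2}),
\]
uniformly in $N$. The power sums with $k\ge4$ determine $\theta$.

\emph{Part 3.} For $i\ne j$, applying \eqref{eq:cavity} first at $i$ and then at $j$ gives $|\nu(\eta^{12}_i\eta^{12}_j)|\le Cc_i^2c_j^2$. Therefore
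\[
\nu\Big(\big(\textstyle\sum_{i\le k}c_i\eta_i^{12}\big)^2\Big)\le C\sum_{i\le k}c_i^2+C.
\]
Let $N\to\infty$, divide by $(\sum_{i\le k}\theta_i^2)^2$, and let $k\to\infty$.
\end{proof}

\subsection{Comparison of two weight vectors}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Join the two pairs by the path on which $\la$ and each $c_i^3$ are affine in $u\in[0,1]$, with $T=\|c\|_2^2-\la$. The function $y\mapsto y/(1+Ly^{1/3})$ is concave, so the path stays in $\cC_L$. From \eqref{eq:ell},
\[
\dot\ell_e=\frac{\dot T}{2T_e}+\frac{\dot\la}2X_e^2+\sum_i\dot c_iX_e\eta_i^e.
\]
The first term does not contribute to $\frac d{du}\nu(f)$, and the second contributes $O(|\dot\la|)$.

For $i>k$, apply \eqref{eq:cavity} to $fX_e$. Replace $\nu_{i,s}$ by $\nu_{i,0}$, average $\Pi_s$ over $s$ and the spins $(\s_i^a)_a$, and replace $\nu_{i,0}$ by $\nu$. By \eqref{eq:diff} and Lemma \ref{lem:main}, each replacement changes the expectation by $O(c_i)$. Hence
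\[
\nu(fX_e\eta^e_i)=c_i^2\,\nu(fX_e\Pi)+O(c_i^3),
\]
with a polynomial $\Pi$ that does not depend on $i$. For $i\le k$ the same formula holds with error $O(1)$. Since $\sum_ic_i^2\dot c_i=0$, the main terms cancel, and
\[
\Big|\frac d{du}\nu(f)\Big|\le C\Big(|\dot\la|+\sum_ic_i^3|\dot c_i|+\sum_{i\le k}|\dot c_i|\Big).
\]
Each $c_i$ is monotone in $u$, so integration gives the first assertion. The same computation applies to $\frac d{du}(\EE F+\frac14\log T)=-\frac12\nu(\dot\ell_{12}-\dot T/2T)$.
\end{proof}

\subsection{The overlap bound}

Fix $(c,T)\in\cC_L$ and put $r_0=2L^2$. For a reduction $(c',T)$, let
\[
v=\frac12\log\frac{T+r_0}{r_0-\la'}.
\]
We need two further lemmas, in which this same quantity appears. They are proved in the next subsection.

\begin{lemma}\label{lem:planted}
There is $\mu_0\in(0,1]$, depending only on $L$, such that $\mu_0W(x)\le Tx^2/4$ and every reduction satisfies
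\[
\EE^*\ip{e^{\mu_0W(X_{12})}}\le C,\qquad\EE^*F\le v/2+C.
\]
\end{lemma}

For $0\le\mu\le\mu_0$ put
\[
Y=Y_\mu=\log\ip{e^{\mu W(X_{12})}}\ge0,
\]
computed in the first copy. Besides the \emph{free} replicas used so far, we now allow \emph{tied pairs} in either copy. A tied pair consists of two replicas and their variable $X$, reweighted by $e^{\mu W(X)}$. Different free replicas and tied pairs are independent given the disorder. For a smooth $\omega\ge0$, we write $\nu(\omega f)=\EE[\omega(Y)\ip f]$. Define
\[
J(\omega)=\frac12\int_0^\infty\nu\Big(\omega\Big(X_\times^2-\frac1{T+r}\Big)\Big)dr.
\]
There are four versions, $J_{\rm ff},J_{\rm ft},J_{\rm tf},J_{\rm tt}$, according to whether each replica in $X_\times$ is free or tied.

\begin{lemma}\label{lem:J}
Suppose that $|\omega^{(k)}|\le\omega$ on $[0,\infty)$ for $k\le4$. Let $x\ge1$, and suppose that $\nu(\omega)\le1$ and $\nu(\omega X_e^4)\le C_0x^4$ for every reduction, every $r$ and every type of pair $e$. Put $D=W(x)/x$. Then, for every reduction and all four versions,
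\begin{gather}
\Big|\nu(\omega X_\times^2)-\frac{\nu(\omega)}{r-\la'}\Big|\le C\big(Dr^{-3/2}+D^2r^{-2}\big),\qquad r\ge r_0,\label{eq:J1}\\
-C\log(2x)\le J(\omega)-v\,\nu(\omega)\le CW(x),\label{eq:J2}
\end{gather}
where $C$ depends only on $L$ and $C_0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:main}]
Fix an integer $p\ge2$. No constant below depends on $p$. Let $y(\mu)$ be the supremum of $\|p+Y_\mu\|_{L^p}$ over all reductions. It is finite because $\mu_0W(x)\le Tx^2/4$. Take $0<\mu<\mu'\le\mu_0$, and write $\delta=\mu'-\mu$, $y=y(\mu)$, $y'=y(\mu')$ and $Y'=Y_{\mu'}$. We will show that
\beq\label{eq:boot}
y\le C\sqrt{py'/\delta}.
\eeq

\emph{Step 1: fourth moments.} We claim that $\ip{e^{\delta W(X_e)}}\le e^{2Y'}$ for three types of pair in one copy: two free replicas, a tied pair, and members of two different tied pairs. The first is immediate. The second holds because a tied pair has density at most $e^{\mu W}$ relative to a free pair. For the third, H\"older's inequality for free replicas gives
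\[
\ip{e^{\delta W(X_{13})+\mu W(X_{12})+\mu W(X_{34})}}\le e^{Y'\delta/\mu'}e^{2Y'\mu/\mu'}\le e^{2Y'}.
\]
Consequently $\ip{W(X_e)^2}\le C(1+Y')^2/\delta^2$.

Define $x\ge1$ by $W(x)=W(1)y'/\delta$. Since $X^4\le x^4(1+W(X)^2/W(x)^2)$, we get
\[
\ip{X_e^4}\le Cx^4\Big(1+\frac{(p+Y')^2}{y'^2}\Big).
\]
By \eqref{eq:CS}, the same bound holds for all other types of pair, with $Y'$ replaced by its maximum over the two copies. By H\"older's inequality, Lemma \ref{lem:J} then applies both to $\omega=1$ and to
\[
\omega_p(Y)=\big((p+Y)/y\big)^{p-2}.
\]

\emph{Step 2: the mean of $Y$.} The function $G=F+Y/2=\frac12\log Z[e^{\mu W(X_{12})}]$ is convex in the disorder. The gradient of $F$ is the average of $\nabla H(\s)$ over a free replica, and that of $G$ is its average over a tied replica. By \eqref{eq:cov} and \eqref{eq:J2},
\[
\Var G=J_{\rm tt}(1)\ge v-C\log(2x).
\]
On the other hand, \eqref{eq:convex}, \eqref{eq:convex2} and Lemma \ref{lem:planted} give
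\[
\Var G\le2\log\EE^*e^{Y/2}-2\EE F-\EE Y\le v+C-\EE Y.
\]
The terms $v$ cancel, so $\EE Y\le C\log(2x)$.

\emph{Step 3: higher moments.} Let $U=p+Y$. Since $Y=2(G-F)$, identity \eqref{eq:cov} gives
\[
\EE U^p-\EE U\,\EE U^{p-1}=\Cov(U^{p-1},Y)=4(p-1)y^{p-2}\,(J_{\rm tt}-J_{\rm tf}-J_{\rm ft}+J_{\rm ff})(\omega_p).
\]
The terms $v\,\nu(\omega_p)$ from \eqref{eq:J2} cancel, so this is at most $Cpy^{p-2}W(x)$. Taking the supremum over reductions yields
\[
y^2\le\big(p+C\log(2x)\big)y+Cpy'/\delta.
\]
Since $p\le y'$ and $x^2\le W(x)\le Cy'/\delta$, this implies \eqref{eq:boot}.

\emph{Step 4: iteration.} Let $a_k=y(\mu_0(1-2^{-k}))/p$ for $k\ge1$. By \eqref{eq:boot}, $a_k\le C2^{k/2}\sqrt{a_{k+1}}$, and $\sup_ka_k\le y(\mu_0)<\infty$. Hence
\[
\log a_1\le\sum_{k\ge1}2^{1-k}\log(C2^{k/2})\le C.
\]
Thus $\|Y_{\mu_0/2}\|_{L^p}\le Cp$ for all $p$, and $\EE e^{\eps Y_{\mu_0/2}}\le2$ for some $\eps=\eps(L)\in(0,1)$. Jensen's inequality gives $\nu(e^{\eps\mu_0W(X_{12})/2})\le2$ for free replicas.

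Finally, Lemma \ref{lem:J} now applies with $\mu=0$, $\omega=1$ and $x=1$, which gives \eqref{eq:decor}.
\end{proof}

\subsection{The two auxiliary estimates}

\begin{proof}[Proof of Lemma \ref{lem:J}]
We first extend \eqref{eq:cavity}. Let $f$ depend on a set $\mathcal I$ made of free replicas and complete tied pairs. Then $\omega(Y)\ip f$ is the product of $Z[f\prod e^{\mu W(X_e)}]$, where the product runs over the tied pairs, with a function of $Z[1]$ and $Z[e^{\mu W}]$ in the two copies. Hence \eqref{eq:ito} gives
\[
\frac d{du}\nu(\omega f)=\sum_e\nu(\omega_ef\dot\ell_e).
\]
For $e\subset\mathcal I$ we have $\omega_e=\omega$. Every other $e$ contains a new replica, and then $\omega_e$ is a linear combination of $\omega,\omega',\omega''$ with bounded coefficients. At $c_i'=0$ the spins $\s^a_i$ are still independent and uniform. So the proof of \eqref{eq:cavity} gives, for $f$ not involving these spins,
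\[
|\nu(\omega f\eta^e_i)|\le Cc_i'^2\sup_s\max_{e'}\nu_{i,s}(\omega|f|X_{e'}^2).
\]

Fix $r\ge r_0$, so that $r-\la'\ge r/2$. Let $m$ be the supremum of $\nu(\omega X_\times^2)$ over all reductions. If $c_i'x\le1$, the last display and Cauchy--Schwarz give $c_i'|\nu(\omega X_\times\eta_i^\times)|\le Cc_i'^3x^2\sqrt m$. If $c_i'x>1$, Cauchy--Schwarz alone gives the bound $Cc_i'^2x\sqrt m$. The variable $\xi_\times$ is not reweighted, so \eqref{eq:SD} still holds and yields
\[
\big|(r-\la')\,\nu(\omega X_\times^2)-\nu(\omega)\big|\le CD\sqrt m.
\]
Taking the supremum, $rm/2\le1+CD\sqrt m$, and so $\sqrt m\le C(r^{-1/2}+D/r)$. Substituting this back proves \eqref{eq:J1}.

The integrand of $J$ lies in $[0,Cx^2]$. For $R\ge r_0$,
\[
\frac12\int_R^\infty\Big(\frac1{r-\la'}-\frac1{T+r}\Big)dr=\frac12\log\frac{T+R}{R-\la'}\in\big[v-\tfrac12\log R,\;v\big].
\]
The error in \eqref{eq:J1} has integral $O(DR^{-1/2}+D^2/R)$ over $[R,\infty)$. The choice $R=r_0+D^2$ gives the lower bound in \eqref{eq:J2}, and $R=r_0+D/x$ gives the upper bound.
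\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:planted}]
The first two steps apply to any Hamiltonian with covariance $\frac12\tau^{\mathsf T}S\tau$, where $S$ is symmetric with non-negative entries, and to $Q=c\cdot\tau^{12}/T$ for any positive $c$.

\emph{Step 1: percolation.} Under $\EE^*$, the couplings are independent Gaussian observations of $\s_i^*\s_j^*$, with signal-to-noise ratios $S_{ij}$, for a uniform hidden configuration $\s^*$. The Gibbs measure is the posterior law of $\s^*$. Consider the random graph with independent edges of probabilities $1-e^{-S_{ij}}$. For $\s_A=\prod_{i\in A}\s_i$ we have
\beq\label{eq:perc}
\EE^*\ip{\s_A}^2\le\PP(\text{each cluster contains an even number of points of }A).
\eeq
This is the information-percolation bound \cite{AB,PW}, and we recall the argument. Let $\chi\in\{-1,1\}$ have any law, and let $m_s$ be its posterior mean at signal-to-noise ratio $s$. The filtering equation gives $\partial_s\EE(1-m_s^2)=-\EE(1-m_s^2)^2\ge-\EE(1-m_s^2)$. Hence $\Var m_s\le(1-e^{-s})\Var\chi$.

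Condition on all observations except that of $\chi=\s_i^*\s_j^*$. The conditional mean of $\s^*_A$ given $\chi$ is affine in $\chi$. So the left side of \eqref{eq:perc} can only increase if this observation is replaced by one that reveals $\chi$ with probability $1-e^{-S_{ij}}$, and otherwise reveals nothing. Replacing all observations in turn proves \eqref{eq:perc}.

Give vertex $i$ mass $c_i/T$, and mark it independently with probability $1-e^{-hc_i/T}$, where $h\ge0$. Let $\cM_h$ be the total mass of the clusters that contain a mark. The expansion of $e^{hQ}$ in products of the $\tau_i$ has non-negative coefficients, and $\cosh y\le e^{-y}+(1-e^{-y})e^y$. Therefore
\beq\label{eq:ghost}
\EE^*\ip{e^{hQ}}\le\EE\prod_{\text{clusters}}\cosh(h\cdot\text{mass})\le\EE e^{h\cM_h}.
\eeq
The right side is increasing in the entries of $S$.

\emph{Step 2: exploration.} Write $S_{ij}=k_{ij}c_ic_j/T$. We explore the marked clusters in continuous time, in the manner of \cite{AL}. During an initial period of length $h/T$, each vertex $i$ is hit at rate $c_i$, and these hits are the marks. Then the vertices that have been hit are processed one at a time. Processing $j$ takes time $c_j/T$, during which $i$ is hit at rate $c_ik_{ij}$. When no vertex is left to process, the rates return to $c_i$.

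Let $\cN(x)$ be the sum of $c_i$ over the vertices hit by time $x$. If $\cM_h>x$, the exploration is still running at time $x$. Hence
\beq\label{eq:explore}
\PP(\cM_h>x)\le\PP(\cN(x)\ge Tx-h).
\eeq

\emph{Step 3: the exponential moment.} Apply this to a reduction $(c',T)$, omitting zero weights. All $k_{ij}$ equal $1$, so the vertices are hit independently. We use the inequality
\[
\log\big(1+(1-e^{-y})(e^{y/2}-1)\big)\le\frac{y^2/2}{1+y/8},\qquad y\ge0.
\]
For $y\ge2$ it holds because the left side is at most $y/2$. For $y\le2$, the bound $\sinh z\le ze^{z^2/6}$ gives $(1-e^{-y})(e^{y/2}-1)\le\frac12y^2e^{-y/4+5y^2/96}\le\frac12y^2e^{-y/8}$.

Chernoff's bound with exponent $x/2$, followed by \eqref{eq:gap} at $x/8$, gives a constant $a=a(L)>0$ such that
\[
\PP(\cM_h>x)\le\exp\Big(\frac{hx}2-\frac{x^2}2\Big(T-\sum_i\frac{c_i'^2}{1+c_i'x/8}\Big)\Big)\le e^{hx/2-aW(x)},\qquad x\ge8L.
\]
Given $x_0\ge8L$, take $h=aW(x_0)/(3x_0)$. Then $aW(x)\ge3hx$ for $x\ge x_0$, so $\EE e^{h\cM_h}\le2e^{hx_0}$. By \eqref{eq:ghost} and symmetry,
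\[
\EE^*\ip{\mathbf 1\{|Q|>2x_0\}}\le4e^{-aW(x_0)/3}.
\]
Since $W(2x)\le8W(x)$, this gives $\EE^*\ip{e^{W(Q)/C}}\le C$. The first estimate follows from $W(X_{12})\le8W(Q)+C\xi_{12}^2$.

\emph{Step 4: the entropy.} Let $\EE^*_t$ refer to the Hamiltonian $\sqrt tH$. Gaussian interpolation gives
\beq\label{eq:KL}
\EE^*F=\frac14\int_0^1\EE^*_t\ip{\tau^{\mathsf T}S\tau}\,dt,
\eeq
and here $\tau^{\mathsf T}S\tau=TQ^2$. By Step 3 and the monotonicity in \eqref{eq:ghost}, $\EE^*_t\ip{Q^2}\le C$ for $t\le1$. Put $M=\|c'\|_2^2$. For $tM<T$, \eqref{eq:perc} and a union bound over paths give
\beq\label{eq:paths}
\EE_t^*\ip{Q^2}\le T^{-2}\sum_{n\ge0}c'^{\mathsf T}(tS)^nc'=\frac M{T(T-tM)}.
\eeq
Use this bound for $t\le T/(T+r_0)$, where it contributes exactly $v/2$ to \eqref{eq:KL}. The remaining interval contributes at most $Cr_0$.
\end{proof}

\subsection{Reduction to rank one}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
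Here $N$ is large, and constants may depend on $K,\theta,\la$. The covariance of $\beta H_N$ is $\frac12\tau^{\mathsf T}S_1\tau$, where
\[
S_u=cc^{\mathsf T}/T+uB,\qquad0\le u\le1.
\]
We have $Bc=0$ and $|B_{ij}|\le Kc_ic_j/T$. The matrix $S_1-cc^{\mathsf T}/(KT)$ has non-negative entries and agrees with $B$ on $c^\perp$. It has the positive eigenvector $c$, with eigenvalue $(1-1/K)M_N/T$. Hence $\|B\|\le1-1/(2K)$. Since $\Tr B$ and $\Tr B^2$ are bounded, so is $\log\det(I-B)$.

We \emph{alter} the model $S_u$ at $i$ by multiplying $c_i$, and row and column $i$ of $B$, by some $s\in[0,1]$. The notation $\tO$ ignores powers of $\log T$. For random variables it refers to each fixed $L^p$ norm. All estimates are uniform in $u$, $r$ and the alterations.

\emph{Step 1: a rough overlap bound.} Run the exploration for $S_u$. Then $k_{ij}\in[1/K,K]$ and $\sum_ic_i^2k_{ij}=T+\la_N$. Let $\delta=1/(8K)$. Assumption (ii) provides a fixed $z\ge1$ with $\Psi_c(z)/z^2\ge2K(\la_N+\delta)$. Indeed, $z=1$ works if $\la\le0$, and a large $z$ works if $\la_*(\theta)=\infty$. Let $\zeta$ be the first time at which the sum of $c_i^2$ over the hit vertices reaches $K(\la_N+\delta)$.

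The hits contain independent Poisson processes of rates $c_i/K$. Over a period of length $Kz$, the sum of $c_i^2$ over the vertices hit by these processes has mean at least $\Psi_c(z)/z^2\ge\frac12$. Its variance is at most its mean. By the Paley--Zygmund inequality, it is at least half its mean with probability at least $\frac1{12}$. Thus $\zeta$ has an exponential tail, uniformly in $N$.

The compensator $\bar\cN$ of $\cN$ grows at rate at most $T+\la_N$ before $\zeta$, and at most $T-\delta$ afterwards. So $\bar\cN(x)\le(T-\delta)x+C\zeta$. Since $\sum_ic_i^3=1$, the process $\exp(s(\cN(x)-\bar\cN(x))-Ks^2x)$ is a supermartingale for $0\le s\le1$. By \eqref{eq:explore}, $\PP(\cM_h>x)\le Ce^{-x/C}$ for all $h\le1$.

By \eqref{eq:ghost}, $\EE^*\ip{e^{hQ}}\le C$ for a fixed small $h$. This holds for every profile entrywise below $S_u$, with $Q$ defined by the unaltered $c$. For such profiles, $\ip{\tau^{\mathsf T}S\tau}\le KT\ip{Q^2}$ because $\ip{\tau_i\tau_j}\ge0$, and the bound \eqref{eq:paths} holds with $M=M_N$. So \eqref{eq:KL} gives $\EE^*F\le C\log T$. By \eqref{eq:convex2} and Cauchy--Schwarz,
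\[
\nu(e^{hQ/2})\le\big(\EE^*\ip{e^{hQ}}\big)^{1/2}\big(\EE e^{-F}\big)^{1/2}\le T^C.
\]
With \eqref{eq:CS}, we conclude that $q\cdot\tau^e=\tO(1)$ whenever $|q_j|\le Cc_j/T$, in every altered model.

\emph{Step 2: cavity fields.} Let $t_e=T/T_e$. Formula \eqref{eq:diff} remains valid after $\frac12t_eu\,(\tau^e)^{\mathsf T}B\tau^e$ is added to both $C_e$ and $\ell_e$. Altering at $i$ gives $\partial_s\ell_e=\tau_i^e\phi_i^e$ up to a constant, where
\[
\phi^e_i=c_iX_e+t_eu\sum_{j\ne i}B_{ij}\tau^e_j=\tO(c_i).
\]
As in \eqref{eq:cavity}, if $f$ does not involve the spins at $i$, then
\beq\label{eq:cavB}
|\nu(f\tau^e_i)-\nu(f\phi_i^e)|\le C\sup_s\max_{e'}\nu_{i,s}\big(|f|(\phi_i^{e'})^2\big).
\eeq
This also holds in an altered model, with its own fields. We now fix $e$, omit it from the notation, and put $t'=t_eu$.

\emph{Step 3: directions orthogonal to $c$.} Let $q\perp c$ with $|q_j|\le Cc_j/T$. We claim that, in any model altered at no more than one index,
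\beq\label{eq:trans}
\nu\big((q\cdot\tau)^2\big)=\tO(1/T).
\eeq
Let $q'=(I-t'B)^{-1}q$, which is orthogonal to $c$. Row $j$ of $B$ has norm $O(c_j/\sqrt T)$, and $q'=q+t'Bq'$, so $|q'_j|\le Cc_j/T$. Applying \eqref{eq:cavB} to $q\cdot\tau-q_j\tau_j$ gives
\[
\nu\big((q\cdot\tau)(\tau_j-\phi_j)\big)=\tO(c_j/T+c_j^2).
\]
Multiply by $q_j'$ and sum over $j$. The errors add up to $\tO(1/T)$. Also $\sum_jq'_j\phi_j=t'q'^{\mathsf T}B\tau+\tO(1/T)$, because the altered entry of $c$, the altered row and column of $B$, and the diagonal of $B$ each contribute $\tO(1/T)$. Since $q'-t'Bq'=q$, this proves \eqref{eq:trans}.

\emph{Step 4: interpolation in $u$.} Let $\Gamma=B(I-t'B)^{-1}=B+t'B(I-t'B)^{-1}B$. Then $\Gamma c=0$ and $|\Gamma_{ij}|\le Cc_ic_j/T$. By \eqref{eq:trans}, the variable $\gamma_i=\sum_{j\ne i}\Gamma_{ij}\tau_j$ has $L^2(\nu_{i,s})$ norm $\tO(c_iT^{-1/2})$. For a test function $f$, \eqref{eq:cavB} and Cauchy--Schwarz give
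\[
\nu\big(f\gamma_i(\tau_i-\phi_i)\big)=\tO(c_i^3T^{-1/2}).
\]
For the finitely many $i$ whose spins appear in $f$, we use the direct bound $\tO(T^{-1/2})$ instead. We have
\[
\sum_i\gamma_i\tau_i=\tau^{\mathsf T}\Gamma\tau-\Tr\Gamma,\qquad\sum_i\gamma_i\phi_i=t'\tau^{\mathsf T}B\Gamma\tau+\tO(1/T),\qquad\Gamma-t'B\Gamma=B.
\]
Summing over $i$ therefore yields
\beq\label{eq:quad}
\nu(f\,\tau^{\mathsf T}B\tau)=\nu(f)\Tr\big[B(I-t_euB)^{-1}\big]+\tO(T^{-1/2}).
\eeq
Insert $\dot\ell_e=\frac12t_e\tau^{\mathsf T}B\tau$ into \eqref{eq:diff}. The trace terms cancel in $\partial_u\nu(f)$, so
\beq\label{eq:close}
\nu(f)-\nu^0(f)=\tO(T^{-1/2}).
\eeq
In $\partial_u\EE F$ they integrate to $\frac14\log\det(I-B)$.

\emph{Step 5: the variance.} By \eqref{eq:cov}, $\Var F$ equals the first integral expression in \eqref{eq:var} plus $\frac12\int_0^1\nu((\tau^\times)^{\mathsf T}B\tau^\times)\,dt$. By \eqref{eq:quad}, the added term is $-\frac12\log\det(I-B)+o(1)$. It remains to compare the integrals over $r$ for $\nu$ and $\nu^0$.

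By \eqref{eq:close}, the parts with $r\le T^{1/4}$ differ by $\tO(T^{-1/4})$. For $r\ge T^{1/4}$, combine \eqref{eq:SD} and \eqref{eq:cavB} with $f=X_\times$. In a model altered at one index, $\sum_jc_j(\phi_j-c_jX_\times)=\tO(1)$, where the $c_j$ are its own weights. So $\nu(X_\times^2)=\tO(1/r)$ in these models. In the unaltered model this sum is $O(1/T)$, because $Bc=0$. Cauchy--Schwarz in \eqref{eq:cavB} now gives
\[
(r-\la_N)\,\nu(X_\times^2)=1+\tO(r^{-1/2}).
\]
The same holds for $\nu^0$. Hence the remaining parts differ by $\tO(T^{-1/8})$, which completes the proof.
\end{proof}

\end{document}
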